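\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\inte}{int}

\title{The Perceptron Order of Topological Predicates in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classical theorem in Minsky and Papert's \emph{Perceptrons} says that the only topological properties of a nonempty planar figure that a perceptron of bounded order can recognize are functions of its Euler characteristic. We extend this theorem to every dimension and make it quantitative. On a retina of $N$ voxels in dimension three or more, every topological predicate that is not such a function has order $\Omega(N)$, which is optimal. In the plane its order is $N^{1-o(1)}$. The same holds for gray-level images, with the Euler curve in place of the Euler characteristic. If $\mathsf{TC}^0\ne\mathsf{NC}^1$, the same dividing line applies to threshold networks of bounded depth and polynomial size.
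\end{abstract}

\section{Introduction}
\label{sec:intro}

Many classifiers reach a decision by adding up pieces of evidence, each gathered from a limited part of the input. This is true of polynomial kernel machines, of ensembles of shallow decision trees, and of linear classifiers built on averaged patch features. Minsky and Papert \cite{mp} called any such rule a perceptron. They measured the difficulty of a property by its \emph{order}, the number of pixels that a single piece of evidence must be allowed to consult.

Their best-known results concern topology. The Euler characteristic of a figure is a sum of local terms, so it can be compared with a constant in bounded order. Connectedness has unbounded order. The general statement behind these two facts, which they credit to Paterson, is that a topological property of nonempty planar figures has bounded order only if it is a function of the Euler characteristic \cite[Sec 5.9]{mp}.

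This theorem leaves two questions. The first is what happens in higher dimensions, where volumetric data live. A planar shape is described by the nesting of its components and holes, and the proof simplifies that description step by step. There is no comparable description in general. Solids can be knotted and linked in dimension three, and in dimension five their fundamental group can be any finitely presented group. Restricting to flat figures does not help, as a property such as being knotted is constant on them. The second question is how large the order must be, since an unbounded order could still be small enough to be useful.

We answer both questions. In dimension $d\ge3$, on a retina of $N$ voxels, a topological predicate that is not a function of the Euler characteristic has order at least $c_dN$ for large $N$, where $c_d>0$ does not depend on the predicate. Every predicate has order at most $N$, so this determines the order of being a ball, being simply connected, being unknotted, or having a prescribed Betti number. In the plane we obtain the same bound up to a factor $N^{o(1)}$. For a function of the Euler characteristic, the order is governed by how often the function changes value. For gray-level images the Euler curve plays the same role. One consequence is that no property of the cluster tree, beyond its height, has small order.

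The proof does not classify shapes. We isolate one local operation for each cell dimension, which punctures a cell and attaches a small sphere next to the puncture. We show that deciding whether this operation has been performed is as hard as computing parity, and that these operations suffice to dismantle any shape into standard pieces.

\subsection{Related Work}

The plan of our argument is that of \cite[Ch 5]{mp}: draw a switching network for parity, an idea credited there to Huffman, and let it control an elementary change of topology. The planar networks in \cite{mp} have quadratic area, which gives lower bounds of order $\sqrt N$. The same chapter obtains a linear bound for connectedness on a thin toroidal retina, where wires can be exchanged cheaply. What we add is a way of switching cells of every dimension at constant cost per bit, a proof that the resulting operations preserve nothing but the Euler characteristic, and a planar network of nearly linear area. We are not aware of an earlier result on general topological predicates beyond the plane.

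In topology, Levitt \cite{levitt} and Forman \cite{forman} characterize the Euler characteristic among numerical invariants that are sums of contributions from the neighborhoods of vertices. In our setting a feature may consult a constant fraction of the voxels, placed anywhere, and only the sign of the sum has to be invariant.

Grid mazes have been used to simulate circuits and formulas by Barrington et al.~\cite{blms} and Allender et al.~\cite{abcdr}, and our planar networks are layered mazes of this kind. Ambainis et al.~\cite{ambainis} encode a counter in a strip of the grid to prove that planar connectivity requires $N^{1-\epsilon}$ quantum queries. We also use counters laid out in strips, but a quantum lower bound does not imply one on the order.

\subsection{Content}

Section~\ref{sec:prelim} defines shapes and order. Section~\ref{sec:main} introduces switches and moves and proves the classification for binary figures. Section~\ref{sec:gray} treats gray-level images. Section~\ref{sec:discussion} discusses deeper networks, practical consequences, and what remains open. Two constructions are deferred to the appendix: planar switches (Section~\ref{sec:planar}) and the folding of a long tube into a cube (Section~\ref{sec:fold}).

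\section{Preliminaries}
\label{sec:prelim}

We fix $d\ge2$, and constants in $O(\cdot)$ may depend on $d$. The norm $\|\cdot\|$ is the supnorm. A \emph{box} is a product of $d$ closed intervals with rational endpoints, possibly reduced to points, and a \emph{complex} is a finite union of boxes. After scaling, a complex is a union of faces of the unit grid, and we then call it a \emph{grid complex}. Its Euler characteristic $\chi$ is the number of its faces of even dimension minus the number of odd dimension.

If a face of a grid complex is properly contained in exactly one other face, removing the relative interiors of both is an \emph{elementary collapse}, and the reverse operation is an \emph{elementary expansion}. We also use collapses of polyhedra in the usual piecewise linear (PL) sense, together with the following facts \cite[Ch 3]{rs}. Here $K$ is a compact polyhedron in an open set $U\subseteq\R^d$.
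\begin{itemize}
\item $K$ has a regular neighborhood in $U$, which is a compact PL $d$-manifold that collapses to $K$. Any two are related by a PL isotopy that fixes $K$ and has compact support in $U$.
\item If $K$ collapses to $K'$, a regular neighborhood of $K$ is also one of $K'$. Moreover, $K\times M$ collapses to $K'\times M$ for every compact polyhedron $M$.
\item (Disc theorem.) Two orientation-preserving PL embeddings in $\R^d$ of a finite disjoint union of $d$-cubes are related by an ambient PL isotopy.
\end{itemize}

\begin{definition}[\textbf{Shape}]
Two compact polyhedra have the same shape if an orientation-preserving PL homeomorphism of $\R^d$ carries a regular neighborhood of one onto a regular neighborhood of the other. We write $[K]$ for the shape of $K$.
\end{definition}

Collapses do not change the shape, and the shape determines $\chi$. The sum $A+B$ of two shapes is obtained by placing representatives in disjoint boxes. By the disc theorem it is well defined, associative and commutative.

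A \emph{figure} is a finite set $X\subset\Z^d$, whose elements are called voxels. Its shape is that of $K(X)$, the union of the grid faces that have all their vertices in $X$. Thus diagonal neighbors are not adjacent, as in \cite{mp}. Every grid complex can be drawn as a figure, since
\begin{equation}
\label{eq:draw}
K(\Z^d\cap 2K)=2K.
\end{equation}
The voxel $v$ belongs to this figure exactly when the face centered at $v/2$ belongs to $K$.

\begin{definition}[\textbf{Topological and Eulerian predicates}]
A predicate is a function $\psi$ from figures to $\{0,1\}$. It is topological if $\psi(X)$ depends only on the shape of $X$. It is Eulerian if there is $\gamma:\Z\to\{0,1\}$ such that $\psi(X)=\gamma(\chi(X))$ for all nonempty $X$.
\end{definition}

Predicates that are invariant under homeomorphism or homotopy equivalence are topological in this sense. The empty figure is set aside because emptiness can be detected one voxel at a time.

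\begin{definition}[\textbf{Order}]
The order of a $\{0,1\}$-valued function of finitely many variables is the least $k$ for which it is the indicator of $\{\sum_i\varphi_i>0\}$, where each $\varphi_i$ is a real function of at most $k$ of the variables. We write $\ord_n(\psi)$ for the order of $\psi$ restricted to figures in the retina $R_n=\{1,\dots,n\}^d$, and we let $N=n^d$.
\end{definition}

\begin{definition}[\textbf{Projection}]
A family of figures indexed by $x\in\{0,1\}^m$ is a projection if the presence of each voxel depends on at most one bit of $x$. The same term applies to unions of grid faces, with faces in place of voxels.
\end{definition}

The following is the parity argument of \cite[Ch 3]{mp}.

\begin{lemma}
\label{lem:parity}
If $(X_x)$ is a projection in $R_n$ and $\psi(X_x)$ is the parity of $x\in\{0,1\}^m$, or its negation, then $\ord_n(\psi)\ge m$.
\end{lemma}

\begin{proof}
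Let $p$ be a sum of functions of fewer than $m$ voxels that represents $\psi$. Then $p(X_x)$ is a sum of functions of fewer than $m$ bits, so it is orthogonal to parity:
\[
\sum_x\big(2\psi(X_x)-1\big)\,p(X_x)=0.
\]
But all the terms are nonnegative, and those with $\psi(X_x)=1$ are positive.
\end{proof}

\section{Binary Figures}
\label{sec:main}

We start with networks of wires, then use them to control cells of any dimension, and finally show that these controlled changes connect any two nonempty shapes with the same Euler characteristic.

\subsection{Switches}

Let $r\in\{2,3\}$ and $\Lambda=[0,w]^{r-1}\times[0,L]$, and call the last coordinate the height. We fix three grid points, called terminals. The terminal $s$ is in the interior of the top face of $\Lambda$, and $t_0$ is directly below it on the bottom face. The terminal $t_1$ is in the interior of the bottom face and differs from $t_0$ only in its first coordinate, by at least $2$.

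\begin{definition}[\textbf{Switch}]
A switch for $g:\{0,1\}^m\to\{0,1\}$, of dimension $r$, width $w$ and length $L$, is a projection $(G_x)$ of grid graphs in $\Lambda$ such that:
\begin{enumerate}
\item[(i)] $G_x$ meets $\partial\Lambda$ exactly in the three terminals;
\item[(ii)] $G_x$ consists of two disjoint trees, one containing $s$ and $t_{g(x)}$, the other containing $t_{1-g(x)}$;
\item[(iii)] the height never increases along the path from $s$ to $t_{g(x)}$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prp:switches}
\mbox{}
\begin{enumerate}
\item[(a)] Parity on $m$ bits has a switch of dimension $3$, width $4$ and length $O(m)$.
\item[(b)] Parity on $2^{h^2}$ bits has a switch of dimension $2$, width $O(4^h)$ and length $O(2^{h^2+h})$.
\item[(c)] A formula of depth $D$, with binary AND and OR gates and literals at the leaves, has a switch of dimension $2$ with width and length $O(2^D)$.
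\end{enumerate}
\end{proposition}

\begin{proof}
For (a), let two wires descend at the horizontal positions $(1,2)$ and $(3,2)$. The first starts at $s$ and the second starts just below the top face. Each bit $x_i$ has its own layer of constant thickness. If $x_i=0$, the wires cross that layer vertically. If $x_i=1$, the first moves through $(1,1)$ to $(3,1)$ and the second moves through $(3,3)$ to $(1,3)$. Both then descend one unit and step to $(3,2)$ and $(1,2)$ respectively. The wires end at $t_0$ and $t_1$, and they have been exchanged exactly when $x$ is odd. Parts (b) and (c) are proved in Section~\ref{sec:planar}.
\end{proof}

A switch has only two topological states. Let $G^0$ consist of the vertical segment from $s$ to $t_0$ and the point $t_1$. Let $G^1$ consist of the point $t_0$ and the path that descends one unit from $s$, moves straight across until it is above $t_1$, and descends to $t_1$.

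\begin{lemma}
\label{lem:straight}
$G_x$ can be transformed into $G^{g(x)}$ by elementary collapses and expansions in $\Lambda$ that neither add nor remove a face of $\partial\Lambda$.
\end{lemma}

\begin{proof}
By pruning leaves, $G_x$ collapses to the point $t_{1-g(x)}$ together with the path $\pi$ from $s$ to $t_{g(x)}$. Let $Q=[1,w-1]^{r-1}$, and let $W$ be the union of $Q\times[1,L-1]$ with the first and last edges of $\pi$, which are vertical.

We claim that $W$ collapses to $\pi$. By (iii), $\pi$ uses exactly one vertical edge in each slab $Q\times[j,j+1]$. Since $Q$ collapses to any of its vertices, the slab collapses to that edge together with $Q\times\{j,j+1\}$. Each $Q\times\{j\}$ is a segment or a square, and it meets $\pi$ in a point or a simple path, to which it collapses. This proves the claim. The same $W$ collapses to the path in $G^{g(x)}$, and the lemma follows.
\end{proof}

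\subsection{Moves}

Fix $1\le k\le d-1$. Write points of $\R^d$ as $(u,v,z)\in\R^k\times\R^{d-k-1}\times\R$, and let $E$ be the $k$-plane $\{v=0,\,z=0\}$. A \emph{pattern} is a closed polyhedron that agrees with $E$ outside a bounded set. A \emph{stretching} applies to each coordinate an increasing PL bijection of $\R$ that fixes $0$. Two patterns are \emph{equivalent} if they are related by finitely many collapses, expansions, stretchings and compactly supported PL homeomorphisms.

Suppose that a complex $K$ coincides with a $k$-plane near a rational point $p$. After a rotation that permutes the axes, a translation and a scaling, we may assume that $p$ is the origin and that $K$ is a grid complex that agrees with $E$ on $[-1,1]^d$. To \emph{graft} a pattern $P$ at $p$, we shrink $P$ until it agrees with $E$ outside $(-1,1)^d$ and substitute it for $K$ in that cube.

The shape of the result depends neither on the shrinking factor nor on the choice of $P$ within its equivalence class. Indeed, a change of factor or a stretching of $P$ can be realized by a stretching that fixes all the integers, and such a stretching preserves $K$. The other operations take place inside the cube once $P$ has been shrunk enough.

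\begin{definition}[\textbf{Lollipop}]
A lollipop is a pattern made of three parts: the plane $E$ with an open $k$-cube removed, a $k$-sphere contained in $\{z\ge1\}$, and an arc joining them, called the stem. The stem may first run inside the removed cube, and it ends with a vertical segment from height $0$ to height $1$. When $k=1$ it is attached to the positive one of the two remaining rays.
\end{definition}

\begin{lemma}
\label{lem:cell}
For each $k$ there is a lollipop $O_k$, made of grid faces, with the following property. If $g$ has a switch of dimension $r\le d$, width $w$ and length $L$, then there is a projection $(P_x)$ of patterns such that $P_x$ is equivalent to $E$ for one value of $g(x)$ and to $O_k$ for the other. All the $P_x$ agree with $E$ outside $[-a,a]^{d-1}\times[0,\ell]$, where $a=O(w)$ and $\ell=O(L)$.
\end{lemma}

\begin{proof}
\emph{Case $k\le d-2$.} We spin the switch, in the manner of Artin's construction of knotted spheres. For a subset $G$ of the half-space $\{(\rho,v,z):\rho\ge0\}$, let
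\[
\Sigma(G)=\{(u,v,z):(\|u\|,v,z)\in G\}.
\]
The map $(u,v,z)\mapsto(\|u\|,v,z)$ sends each open grid face into a single open grid face, so $\Sigma$ takes projections to projections.

The half-space has dimension at least $3$. Place $\Lambda$ in it, within $\{\rho\ge1\}$ and between heights $2$ and $L+2$, so that the terminals have $v=0$ and $t_1$ is nearer to the axis $\rho=0$ than $t_0$. Let $\rho_0$ be the $\rho$-coordinate of $s$ and $t_0$. Add three fixed wires in $\{v=0\}$:
\begin{itemize}
\item from $s$ up one unit, then inward to the axis;
\item from $t_1$ down to height $1$, then inward to the axis;
\item from $t_0$ down to height $0$, then outward to infinity.
\end{itemize}
Let $P_x$ be the spin of $G_x$ and these wires, together with a fixed stem. The stem runs along the $u_1$-axis from $u_1=\rho_0$ to the origin and then rises to height $1$.

A shell $\{1\le\|u\|\le b\}$ is PL homeomorphic to $\partial[-1,1]^k\times[1,b]$, with $\|u\|$ as the second coordinate. Hence spinning inside $\Lambda$ amounts to taking a product with $\partial[-1,1]^k$, and it takes collapses to collapses. By Lemma~\ref{lem:straight} we may therefore replace $G_x$ with $G^{g(x)}$.

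If $g(x)=0$, the wire from $t_1$ spins to a cup. The cup collapses to the tip of the stem, and the stem then collapses. What remains is $E$ with the bottom of the box $F=[-\rho_0,\rho_0]^k\times\{0\}\times[0,L+3]$ replaced by its sides and top. Both this pattern and $E$ are collapses of $E\cup F$, so $P_x$ is equivalent to $E$.

If $g(x)=1$, the path through $s$ and $t_1$ runs from the axis to the axis and spins to a $k$-sphere. The wire from $t_0$ spins to the punctured plane and a cylinder, and the cylinder collapses into the plane. This leaves a lollipop. It is specified by two radii and four heights whose order is always the same, so up to stretching it does not depend on the switch.

\emph{Case $k=d-1$.} The half-space is now too small for wires to cross, so we place the switch in the complement of the figure. For a union $H$ of grid faces, let $H^*$ consist of the faces of the dual grid that are dual to the faces not in $H$. This operation takes projections to projections. Suppose $H$ collapses to $H'$ by the removal of a face $c$ and its facet $c_0$. Then $(H')^*$ is $H^*$ together with $c^*$ and $c_0^*$, and $c_0^*$ is the only face of $(H')^*$ that properly contains $c^*$. Hence $(H')^*$ collapses to $H^*$.

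Let
\[
H=\{z\le0\}\cup\{z\ge1,\ \|u\|\ge w+1\}\cup\{z\ge L+3\}.
\]
Then $H^*$ is the hyperplane $\{z=1/2\}$ with a solid box standing on it. Place $\Lambda$ between heights $2$ and $L+2$, with $s$ and $t_0$ on the line $u=0$ and with $t_1$ in the positive $u_1$-direction. Let $H_x$ be the union of $H$, $G_x$, and two vertical segments, one from $s$ up to height $L+3$ and one from $t_0$ down to height $0$. Let $P_x$ be $H_x^*$ translated by $-(1/2,\dots,1/2)$. By Lemma~\ref{lem:straight} and the previous paragraph, we may again replace $G_x$ with $G^{g(x)}$.

If $g(x)=1$, then $H_x$ collapses to $H$, and $H^*$ collapses to the hyperplane. So $P_x$ is equivalent to $E$.

If $g(x)=0$, then $H_x$ consists of $H$, a vertical segment across the gap, and the isolated point $t_1$. So $P_x$ is $E$ with a solid box on it, pierced by a vertical tunnel. The box also has a cavity, the interior of $Q\times[1,2]$, where $Q$ is a unit $(d-1)$-cube away from the tunnel. Collapsing downward leaves the punctured plane, the cube $Q\times[0,1]$, and the boundary of the cavity. That cube collapses to its top, its bottom and one vertical edge. The result is a lollipop, which up to stretching does not depend on the switch.
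\end{proof}

\begin{definition}[\textbf{Move}]
A move on a complex is the grafting of $O_k$, for some $1\le k\le d-1$. We write $\sim$ for the equivalence relation that moves generate on the shapes of complexes.
\end{definition}

Removing an open $k$-cube changes $\chi$ by $-(-1)^k$, and attaching a $k$-sphere by a stem changes it by $(-1)^k$. So moves preserve $\chi$. They also preserve nonemptiness, and $A\sim B$ implies $A+C\sim B+C$.

\begin{proposition}
\label{prp:draw}
Let $K'$ be obtained from $K$ by a move. There are constants $C_d$, depending only on $d$, and $n_0$, depending only on the move, such that the following holds. If $g$ has a switch of dimension $r\le d$, width $w$ and length $L$, and
\begin{equation}
\label{eq:size}
n\ge C_d\big(w^{d-1}(L+w)\big)^{1/d}+n_0,
\end{equation}
then there is a projection $(X_x)$ in $R_n$ such that $X_x$ has shape $[K]$ for one value of $g(x)$ and shape $[K']$ for the other.
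\end{proposition}

\begin{proof}
Take the patterns of Lemma~\ref{lem:cell}. By Lemma~\ref{lem:fold}, they can be replaced with a projection of equivalent patterns that agree with $E$ outside $(-b,b)^d$, for an integer $b=O((w^{d-1}(L+w))^{1/d})$. Position $K$ as in the definition of a graft. In each coordinate, stretch $[-1,1]$ linearly onto $[-b,b]$ and translate the two remaining rays. The stretched complex has diameter at most $2b$ plus a constant that depends only on the move. Substitute the patterns in $(-b,b)^d$ and draw the result using \eqref{eq:draw}.
\end{proof}

\subsection{What Moves Preserve}

Let $\Pi_0$ be the shape of a point. Two moves suffice to trade any exposed cell for a detached piece of a standard shape.

\begin{lemma}
\label{lem:remove}
There are shapes $\Pi_1,\dots,\Pi_{d-1}$, with $\chi(\Pi_k)=(-1)^k$, for which the following holds. Let $e\subseteq K$ be a $k$-dimensional box such that $K$ coincides with $e$ near each point of the relative interior $e^\circ$. Then
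\[
[K]\sim[(K\setminus e^\circ)\cup Y],
\]
where $Y$ is a complex of shape $\Pi_k$ lying in a box that is disjoint from $K$ and arbitrarily close to the center of $e$.
\end{lemma}

\begin{proof}
Graft $O_k$ at the center of $e$. Then graft $O_1$ at the midpoint of the vertical part of the stem, with the positive ray pointing toward the sphere. This cuts the stem and detaches a component $Y$, made of the $k$-sphere and a circle joined by arcs. The shape of $Y$ depends only on $k$, and $\chi(Y)=(-1)^k$. In the coordinates of the first graft, $Y$ lies in $\{z>0\}$, hence in a small box disjoint from $K$. The rest of the stem collapses, and the punctured box $e$ then collapses to its boundary.
\end{proof}

\begin{proposition}
\label{prp:generate}
Nonempty complexes $K$ and $K'$ satisfy $[K]\sim[K']$ if and only if $\chi(K)=\chi(K')$.
\end{proposition}

\begin{proof}
We have seen that the condition is necessary. Let $K$ be a nonempty grid complex. If it has a $d$-dimensional face, a highest such face can be collapsed through its top facet. So we may assume that there is none. Apply Lemma~\ref{lem:remove} to all the faces of positive dimension, in order of decreasing dimension. The vertices and the detached pieces end up in disjoint boxes, so
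\begin{equation}
\label{eq:dust}
[K]\sim\sum_{k=0}^{d-1}n_k(K)\,\Pi_k,
\end{equation}
where $n_k(K)$ is the number of $k$-faces. Note that $n_0(K)\ge1$.

For $0\le k\le d-2$, let $F$ be a unit $(k+1)$-cube, and let $F'$ be the result of collapsing $F$ through one facet. Both have shape $\Pi_0$, and $F$ has one more $k$-face and one more $(k+1)$-face than $F'$. Applying \eqref{eq:dust} to both gives
\begin{equation}
\label{eq:cancel}
\Pi_0=[F]\sim[F']+\Pi_k+\Pi_{k+1}=\Pi_0+\Pi_k+\Pi_{k+1}.
\end{equation}
For $k\le d-3$, it follows that
\[
\Pi_0+\Pi_{k+2}\sim\Pi_0+\Pi_k+\Pi_{k+1}+\Pi_{k+2}\sim\Pi_0+\Pi_k.
\]
Thus \eqref{eq:dust} reduces to $[K]\sim a\Pi_0+b\Pi_1$, with $a\ge1$ and $a-b=\chi(K)$. By \eqref{eq:cancel} with $k=0$, we may increase $a$ and $b$ by the same amount, so the class of this sum depends only on $a-b$.
\end{proof}

\subsection{The Classification}

For $\gamma:\Z\to\{0,1\}$, let $S_\gamma(t)$ be the number of pairs of consecutive integers in $[-t,t]$ on which $\gamma$ takes different values.

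\begin{theorem}
\label{thm:main}
For each $d\ge2$ there is $c_d>0$ such that the following holds for every topological predicate $\psi$ and all large enough $n$.
\begin{enumerate}
\item[(a)] If $\psi$ is not Eulerian, then
\begin{equation}
\label{eq:main}
\ord_n(\psi)\ge
\begin{cases}
c_d\,N & \text{if } d\ge3,\\
c_2\,N\,2^{-5\sqrt{\log_2N}} & \text{if } d=2.
\end{cases}
\end{equation}
\item[(b)] If $\psi=\gamma\circ\chi$ on nonempty figures, then
\[
S_\gamma(c_dN)\le\ord_n(\psi)\le2^d\,S_\gamma(3^dN)+1.
\]
\end{enumerate}
In particular, $\psi$ has bounded order if and only if it is Eulerian and $\gamma$ changes value finitely many times.
\end{theorem}

\begin{proof}
(a) There are two nonempty figures with the same $\chi$ on which $\psi$ differs. By Proposition~\ref{prp:generate} their shapes are linked by a finite chain of moves, so some single move changes $\psi$. Fix that move and take $n\ge2n_0$ in Proposition~\ref{prp:draw}.

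If $d\ge3$, the switch of Proposition~\ref{prp:switches}(a) satisfies \eqref{eq:size} for some $m\ge c_dN$, and Lemma~\ref{lem:parity} concludes. If $d=2$, the switch of Proposition~\ref{prp:switches}(b) satisfies \eqref{eq:size} whenever $C2^{h^2+3h}\le N$, for an absolute constant $C\ge1$. The largest such $h$ satisfies $h\le\sqrt{\log_2N}$ and $N<16C\,2^{5h}2^{h^2}$. Lemma~\ref{lem:parity} with $m=2^{h^2}$ gives the claim.

(b) The number $\chi(X)$ is a signed sum of at most $3^dN$ indicators of faces, each depending on at most $2^d$ voxels. Choose a polynomial $p$ of degree $S_\gamma(3^dN)$ which, on the integers of $[-3^dN,3^dN]$, is at least $1$ where $\gamma=1$ and at most $-1$ where $\gamma=0$. Then
\[
|X|\,p(\chi(X))+\psi(\emptyset)-\tfrac12
\]
is positive exactly when $\psi(X)=1$, which gives the upper bound.

For the lower bound, let $t=\lfloor c_dN\rfloor$. If $c_d$ is small enough, we can place apart from each other in $R_n$ one voxel, $t+1$ copies of a fixed figure with $\chi=-1$, and $2t$ further voxels whose presence is given by bits $x_1,\dots,x_{2t}$. The resulting figure has $\chi=\sum_ix_i-t$. We now symmetrize, as in \cite{mp}. Averaging a representation of order $k$ over all permutations of the bits gives a polynomial in $\chi$ of degree at most $k$ which, on the integers of $[-t,t]$, is positive exactly where $\gamma=1$. After subtracting a small constant it has at least $S_\gamma(t)$ sign changes, so $k\ge S_\gamma(t)$.
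\end{proof}

\begin{remark}
One may prefer to identify a figure with the union of the closed unit cubes centered at its voxels, so that diagonal neighbors touch. The theorem is unchanged. For the figures in \eqref{eq:draw} that union is a regular neighborhood of $2K$ (see the next section), and $\chi$ is still a signed sum of at most $3^dN$ indicators, each depending on at most $2^d$ voxels.
\end{remark}

\section{Extension to Gray-Level Images}
\label{sec:gray}

We now consider images $f:\Z^d\to\{0,1,\dots,q\}$ with finite support, for a fixed $q$. Their topology is that of the nested upper level sets. The \emph{Euler curve} of $f$ is the sequence $\chi(\{f\ge j\})$, $j=1,\dots,\max f$. Note that its length records $\max f$.

\begin{definition}[\textbf{Stack}]
A stack of height $t\ge0$ is a sequence of nonempty complexes $K_1,\dots,K_t$ with $K_j\subset\inte K_{j-1}$, where $K_0=\R^d$. Its shape is the class of $(N_1,\dots,N_t)$ under orientation-preserving PL homeomorphisms of $\R^d$, where $N_j$ is a regular neighborhood of $K_j$ in $\inte K_{j-1}$.
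\end{definition}

Two choices of $N_j$ are related by an isotopy that is supported in $\inte K_{j-1}$ and fixes $K_j$, and such an isotopy preserves the other levels. So the shape is well defined. It is unchanged by a collapse of $K_j$ that keeps $K_{j+1}$ in its interior.

For a grid complex $K$ and $0<\delta<1/2$, the closed $\delta$-neighborhood of $K$ in supnorm is a regular neighborhood. This is because twice the distance to $K$, truncated at $1$, is the simplicial function on the barycentric subdivision of the grid that equals $0$ at the vertices in $K$ and $1$ at the others. We define the shape of $f$ as that of the stack formed by the $2^{-j-1}$-neighborhoods of the complexes $K(\{f\ge j\})$. Conversely, by \eqref{eq:draw}, a stack of grid complexes has the shape of the image $f(v)=\#\{j:v\in2K_j\}$. A predicate of images is topological if it depends only on the shape.

A move on a stack is a move on one of its levels $K_j$. It takes place in a small cube inside $K_{j-1}$. That cube misses $K_{j+1}$, since $K_j$ has no interior there. Hence Lemma~\ref{lem:remove} and Proposition~\ref{prp:draw} apply to stacks with the same proofs. In the latter, each voxel is either constant or takes the value $j-1$ or $j$ according to one bit.

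\begin{proposition}
\label{prp:gray}
Two stacks are equivalent under moves if and only if they have the same Euler curve.
\end{proposition}

\begin{proof}
Moves preserve the Euler curve. For the converse we use induction on the height $t$, the case $t=0$ being trivial. For the shape $U$ of a stack, let $B(U)$ be the shape obtained by adding a new first level, namely a cube containing the stack in its interior. Then $B(\emptyset)=\Pi_0$, and $U\sim U'$ implies $B(U)\sim B(U')$.

We first dismantle the levels in the order $j=t,\dots,1$. Suppose that $K_{j+1}$ is covered by the interiors of finitely many disjoint boxes in $\inte K_j$, which is vacuous for $j=t$. Refine the grid, choose a $d$-dimensional face $c_i$ in the interior of the $i$th box, and shrink the higher levels in that box into the interior of $c_i$. The $c_i$ are pairwise disjoint, so the other $d$-dimensional faces of the grid are connected to one another through facets. Therefore, as long as $K_j$ has a $d$-dimensional face other than the $c_i$, it has one that shares a facet with a $d$-dimensional face outside $K_j$, and we collapse it. Next we apply Lemma~\ref{lem:remove}, in order of decreasing dimension, to the faces of positive dimension that lie in no $c_i$. Level $j$ now consists of the $c_i$, isolated vertices and detached pieces. These are covered by disjoint boxes in $\inte K_{j-1}$, so we can continue with the next level. At the end we have a sum of shapes $B(U_i)$, of which there is at least one, and of shapes $\Pi_k$ with $k\ge1$.

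Attaching a dangling edge to the cube in $B(U)$ does not change the shape. Applying Lemma~\ref{lem:remove} to that edge gives
\begin{equation}
\label{eq:borrow}
B(U)\sim B(U)+\Pi_0+\Pi_1.
\end{equation}
Two cubes that contain $U$ and $V$ and are joined by an edge have shape $B(U+V)$, since a box collapses onto them. Removing the edge gives $B(U+V)\sim B(U)+B(V)+\Pi_1$. Together with \eqref{eq:borrow}, this yields
\[
B(U)+B(V)\sim B(U+V)+\Pi_0.
\]
So the terms $B(U_i)$ can be merged into one. By \eqref{eq:borrow} we may assume that a term $\Pi_0$ is also present, and then reduce the $\Pi_k$ as in Proposition~\ref{prp:generate}. Hence every stack of height $t$ is equivalent to $B(U)+a\Pi_0+b\Pi_1$, with $U$ of height $t-1$. The Euler curve of the stack determines that of $U$, hence the class of $U$ by induction. It also determines $a-b$, and \eqref{eq:borrow} concludes.
\end{proof}

\begin{theorem}
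\label{thm:gray}
A topological predicate of images that is not a function of the Euler curve satisfies \eqref{eq:main} for all large enough $n$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prp:gray}, some single move changes the predicate. The proof of Theorem~\ref{thm:main}(a) then applies.
\end{proof}

This covers every property of the persistence diagrams of the upper level sets. It also covers the cluster tree of Hartigan \cite{hartigan}, by which we mean the connected components of the upper level sets, labeled by their level and ordered by inclusion, up to isomorphism.

\begin{corollary}
A property of the cluster tree of $f$ that is not a function of $\max f$ satisfies \eqref{eq:main} for all large enough $n$.
\end{corollary}

\begin{proof}
Take two stacks of the same height on which the property differs. Attaching a small circle to the outside of $K_j$ by an arc lowers $\chi(K_j)$ by one and leaves the cluster tree unchanged. By doing this repeatedly we can give the two stacks the same Euler curve, and Theorem~\ref{thm:gray} applies.
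\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Deeper Networks}

Parity is easy for a network with one hidden layer, so one might expect the classification to disappear with depth. Under a standard assumption, it survives at every bounded depth. Recall that $\mathsf{TC}^0$ is the class of Boolean function families computed by networks of linear threshold units of bounded depth and polynomial size, and $\mathsf{NC}^1$ is the class computed by formulas of logarithmic depth. We take both classes to be nonuniform. It is known that $\mathsf{TC}^0\subseteq\mathsf{NC}^1$, and the inclusion is believed to be strict.

\begin{theorem}
Assume that $\mathsf{TC}^0\ne\mathsf{NC}^1$. In any dimension $d\ge2$, a topological predicate of figures belongs to $\mathsf{TC}^0$ if and only if it is Eulerian.
\end{theorem}

\begin{proof}
Suppose $\psi$ is Eulerian. A first layer computes the indicators of the faces of $K(X)$. A second layer computes the indicators of $\{X=\emptyset\}$ and of $\{\chi(X)\ge j\}$ for $|j|\le3^dN$. The predicate is a linear combination of these, so three layers suffice.

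If $\psi$ is not Eulerian, some move changes it. By Propositions~\ref{prp:switches}(c) and~\ref{prp:draw}, every formula of depth $D$, or its negation, has the form $\psi(X_x)$ for a projection in a retina of side $O(2^D)+n_0$. So $\psi\in\mathsf{TC}^0$ would imply $\mathsf{NC}^1\subseteq\mathsf{TC}^0$.
\end{proof}

\subsection{Practical Implications}

Euler curves are used as inexpensive topological features \cite{rw}, and there is empirical work on training networks to output finer summaries derived from persistent homology \cite{mow}. Theorem~\ref{thm:gray} shows that, for additive models that must be correct on all images, the Euler curve is the limit of what can be obtained cheaply. The obstruction is also statistical. When $x$ is uniform, the drawings of the two shapes in our construction have the same distribution on every set of fewer than $m$ voxels, so no feature of that size is even correlated with the label. These drawings are long and tangled, however, and our results say nothing about data whose geometry is known to be simple.

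\subsection{Open Questions}

In the plane, our bound determines the order only up to a factor $N^{o(1)}$, and we do not claim that the factor in \eqref{eq:main} is sharp.

Our theorems also concern predicates defined on all figures, while one may ask only to separate the drawings of two given nonempty shapes $A$ and $B$ with the same $\chi$. Let $A=A_0,\dots,A_J=B$ be a chain of moves. Placing the $J$ projections side by side, driven by the same bits, shows that for $d\ge3$ order $\Omega(N)$ is needed to separate $A+Z$ from $B+Z$, where $Z=A_1+\dots+A_{J-1}$. We do not know whether the background $Z$ can always be removed.

\begin{thebibliography}{10}

\bibitem{abcdr}
E.~Allender, D.~A.~M. Barrington, T.~Chakraborty, S.~Datta, and S.~Roy.
Planar and grid graph reachability problems.
\emph{Theory of Computing Systems}, 45:675--723, 2009.

\bibitem{ambainis}
A.~Ambainis, K.~Balodis, J.~Iraids, K.~Khadiev, V.~K\c{l}evickis, K.~Pr\=usis, Y.~Shen, J.~Smotrovs, and J.~Vihrovs.
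Quantum lower and upper bounds for 2D-grid and Dyck language.
arXiv:2007.03402, 2020.

\bibitem{blms}
D.~A.~M. Barrington, C.-J. Lu, P.~B. Miltersen, and S.~Skyum.
Searching constant width mazes captures the $\mathsf{AC}^0$ hierarchy.
In \emph{Symposium on Theoretical Aspects of Computer Science}, 1998.

\bibitem{forman}
R.~Forman.
The Euler characteristic is the unique locally determined numerical invariant of finite simplicial complexes which assigns the same number to every cone.
\emph{Discrete \& Computational Geometry}, 23:485--488, 2000.

\bibitem{hartigan}
J.~A. Hartigan.
\emph{Clustering Algorithms}.
Wiley, 1975.

\bibitem{levitt}
N.~Levitt.
The Euler characteristic is the unique locally determined numerical homotopy invariant of finite complexes.
\emph{Discrete \& Computational Geometry}, 7:59--67, 1992.

\bibitem{mp}
M.~Minsky and S.~Papert.
\emph{Perceptrons: An Introduction to Computational Geometry}.
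MIT Press, 1969. Expanded edition, 1988.

\bibitem{mow}
G.~Mont\'ufar, N.~Otter, and Y.~Wang.
Can neural networks learn persistent homology features?
arXiv:2011.14688, 2020.

\bibitem{rw}
E.~Richardson and M.~Werman.
Efficient classification using the Euler characteristic.
\emph{Pattern Recognition Letters}, 49:99--106, 2014.

\bibitem{rs}
C.~P. Rourke and B.~J. Sanderson.
\emph{Introduction to Piecewise-Linear Topology}.
Springer, 1972.

\end{thebibliography}

\appendix

\section{Planar Switches}
\label{sec:planar}

Wires cannot be exchanged in the plane, but they can be shifted and merged. We use their position as a counter.

\begin{proof}[Proof of Proposition~\ref{prp:switches}(b) and (c)]
An \emph{instruction} acts on an integer $y$. It either adds or subtracts the value of a literal, or rounds $y$ up or down to a multiple of a given power of $2$. A sequence of instructions \emph{adds $g$ at unit $u$} if it takes every multiple $y$ of $u$ to $y+u\,g(x)$. Its \emph{range} is the largest distance from $y$ reached on the way. Conjugating by $y\mapsto-y$ gives a sequence that subtracts $g$ at unit $u$. A literal is added at unit $1$ by a single instruction.

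Suppose that $g_1,\dots,g_M$ are added at unit $u$, and let $S=\sum_ig_i(x)$. Starting from a multiple of $2u$, run these sequences one after the other and round to a multiple of $2u$. This adds $\lceil S/2\rceil$ or $\lfloor S/2\rfloor$ at unit $2u$, depending on the direction of rounding. For $M=2$ these are OR and AND. Hence a formula of depth $D$, padded to a complete binary tree, is added at unit $2^D$ with $O(2^D)$ instructions and range $O(2^D)$.

For parity we use the identity
\[
S\bmod2=\lceil S/2\rceil-\lfloor S/2\rfloor,
\]
adding the first term and then subtracting the second. If each $g_i$ takes $\lambda$ instructions, the result takes $2(M\lambda+1)$, and the range grows by at most $u(M+1)$. After $h$ levels, parity on $M^h$ bits is added at unit $2^h$ with at most $2(2M)^h$ instructions and range at most $2^h(M+1)$. We take $M=2^h$.

It remains to turn one of these sequences, adding $g$ at unit $u$, into a switch. Let $R$ be the range rounded up to a positive multiple of $u$. Restrict the states to $\{-R,\dots,R\}$ by clipping additions and subtractions at the two ends. This does not affect the trajectory of $0$, and all the roundings preserve this set. Give each instruction a horizontal band of height $3$, with a vertex at abscissa $2y$ on its upper and lower sides for every state $y$. Each upper vertex is joined to the lower vertex of its image as follows.
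\begin{itemize}
\item If the literal is $0$, all the wires go straight down.
\item If the literal is $1$, each wire takes five unit steps: down, sideways, down, sideways, down. The exception is the clipped wire, which goes straight down and is joined by its neighbor.
\item For a rounding, the states with a given image form an interval containing that image. Their wires go down one unit and are joined by a horizontal segment, from which a single wire continues down at the image.
\end{itemize}
Wires with different images are disjoint, and each band depends on at most one bit.

Below the last band, all the wires go down one unit. One horizontal segment joins the states $y\le0$ and another joins the states $y>0$. Attach $t_0$ one unit below state $0$, attach $t_1$ one unit below state $u$, and attach $s$ one unit above state $0$ in the first band. Every vertex has a unique path to exactly one of $t_0$ and $t_1$, so the graph consists of two trees. The path from $s$ follows the trajectory of $0$, never rises, and ends at $t_{g(x)}$. Adding a margin on each side gives a switch of width $O(R)$ and of length proportional to the number of instructions.
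\end{proof}

\section{Folding}
\label{sec:fold}

The patterns of Lemma~\ref{lem:cell} occupy a long thin tube. Here we pack that tube into a cube of comparable volume.

\begin{lemma}
\label{lem:fold}
Let $(P_x)$ be a projection of patterns that agree with $E$ outside $[-a,a]^{d-1}\times[0,\ell]$, where $a$ and $\ell$ are positive integers. There is a projection $(P'_x)$, with $P'_x$ equivalent to $P_x$, whose patterns agree with $E$ outside a cube centered at the origin of side $O((a^{d-1}(\ell+a))^{1/d})$.
\end{lemma}

\begin{proof}
Double all the coordinates, so that near each odd height $P_x$ is the product of its cross-section with an interval. Let $A=2a+1$. Cut the column $[-A,A]^{d-1}\times[1,\infty)$ into cubical blocks at the odd heights $1+2Aj$. The first $J=O(1+\ell/a)$ blocks reach beyond height $2\ell+1$.

Consider a $b\times\dots\times b$ array of cubes of side $2A$ that stands on $\{z=1\}$ and has the first block as a corner. Traverse it by vertical columns, alternately upward and downward, with consecutive columns adjacent. At least $(b-2)b^{d-1}$ of the cubes are crossed in a straight line. Let $b\ge3$ be the least integer for which this number is at least $J$. The array then has side $O(aJ^{1/d})$, as required.

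Fill the straight cubes with the blocks in order, each placed by the rigid motion that matches its entry face with the preceding exit face. In a cube where the path turns, choose coordinates $(\alpha,\beta,y)\in[0,2A]^2\times[0,2A]^{d-2}$ so that the path enters through $\beta=0$ and leaves through $\alpha=0$. If $C_x$ is the incoming cross-section, fill the cube with the elbow
\[
\{(\alpha,\beta,y):(\max(\alpha,\beta),y)\in C_x\}.
\]
Keep the part of $P_x$ below height $1$, and call the result $P'_x$. The presence of each of its faces is that of a single face of $P_x$, so $(P'_x)$ is a projection. The contents of a cube stay at distance at least $1$ from all its facets other than the entry and the exit, so no unintended contact occurs.

Let $T=[-A+\frac12,A-\frac12]^{d-1}\times[0,2\ell+1]$. The part of $[0,2A]^2$ where $\frac12\le\max(\alpha,\beta)\le2A-\frac12$ is PL homeomorphic to a rectangle, with $\max(\alpha,\beta)$ as one coordinate. Hence there is a PL embedding $\phi$ of $T$ that is the identity below height $2$ and satisfies
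\[
P'_x=(P_x\setminus T)\cup\phi(P_x\cap T).
\]
It sends thin slabs around the cuts onto the elbows and the rest of each block into its straight cube.

Let $\kappa$ be a PL homeomorphism of $T$ that fixes $\partial T$ and pushes $[-2a,2a]^{d-1}\times[0,2\ell]$ below height $2$. Extended by the identity, $\kappa$ and $\phi\kappa\phi^{-1}$ are compactly supported PL homeomorphisms of $\R^d$. They carry $P_x$ and $P'_x$, respectively, to the same pattern, so $P_x$ and $P'_x$ are equivalent.
\end{proof}

\end{document}
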